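# A Short Convergence Proof, with a Corrected Stepsize Bound, for Nash Equilibrium Seeking with Compressed and Event-triggered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ETC-DNES algorithm of Chen, Huo, Wu, Dey and Shi seeks a Nash equilibrium (NE) with messages that are both compressed and event-triggered. Their main theorem asserts mean-square convergence for restricted strongly monotone games with Lipschitz gradients, strongly connected row-stochastic networks, compressors with bounded relative error, and vanishing thresholds. We give a short, self-contained proof of this convergence under explicit stepsize conditions. It uses one scalar recursion and needs neither monotonicity of an augmented mapping nor a transition matrix. The original bound on the gradient stepsize has to be corrected, since a two-player quadratic game satisfies it and yet the algorithm diverges. We keep all the other hypotheses and the conclusion. We also recover the original stepsize range whenever the monotonicity inequality behind it holds. The same proof gives linear convergence for geometric thresholds, and for the stochastic trigger under a restriction on its parameters that cannot be dropped.

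## I. INTRODUCTION

In distributed NE seeking, each player keeps an estimate of the whole action profile and exchanges it with its neighbors. These messages grow with the number of players, so it pays to make them shorter and less frequent.

Tatarenko et al. [3] proved linear convergence of gradient play with exact messages and symmetric weights, by showing that an augmented game mapping is restricted strongly monotone. Chen et al. [2] added difference compression. In [1], Chen et al. added event triggering as well and obtained ETC-DNES. The proof of their main result, [1, Theorem 1], imports the monotonicity lemma of [3] and bounds two squared errors by Young's inequality. It then estimates the spectral radius and the powers of a transition matrix, and ends with a convolution lemma. We know of no other proof. More recently, Ren et al. [4] analyzed a different quantized algorithm, for undirected graphs and without triggering.

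Our argument starts from the fact that the communication errors cancel in the Perron-weighted average of the estimates. This average takes a diagonally scaled gradient step, which contracts in the norm with the reciprocal Perron weights. If errors are measured in root mean square, the remaining estimates are triangle inequalities.

The paper has three contributions.

1. Under the assumptions of [1] and explicit stepsize conditions, we prove mean-square convergence of ETC-DNES (**Theorem 1**), with a linear rate for geometric thresholds (**Corollary 1**). Beyond elementary inequalities, the proof uses only the existence of a positive Perron vector. It allows every compression constant $C$, whereas the conditions in [1] force $C\le 1/32$.
2. The printed form of [1, Theorem 1] is false (**Proposition 2**). We prove it with two of its three bounds on the gradient stepsize replaced by one corrected bound (**Corollary 2**). We also prove it with the printed bounds whenever the monotonicity inequality used in [1] holds (**Proposition 1**).
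3. The same proof gives linear convergence of the stochastic variant SETC-DNES when its trigger is sensitive enough (**Theorem 2**). Such a restriction is missing from [1, Theorem 2] and is needed (**Proposition 3**).

Several ingredients come from earlier work. The closest argument is that of Tatarenko and Nedić [5], who avoid the augmented mapping by separating the average from the disagreement, for exact messages and doubly stochastic weights. Contraction in a Perron-weighted norm is used by Bianchi and Grammatico [6], whose algorithms need to know or estimate the Perron vector. Average-preserving compressed gossip is central to Koloskova et al. [7]. Comparing unsquared slow and fast errors in different norms is a timescale-separation technique; see Carnevale et al. [8]. Taking a weighted maximum of errors is a standard small-gain device [9]. What we add is their combination for ETC-DNES, and the corrections above.

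*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\mathbf 1$ for the all-ones vector. The smallest nonzero eigenvalue of a positive semidefinite matrix is $\tilde\lambda_{\min}(\cdot)$. All comments on [1] and [3] refer to their arXiv versions.

## II. PRELIMINARIES AND PROBLEM STATEMENT

The assumptions are those of [1], with the same numbering.

### A. Network Model

There are $n\ge2$ agents and a nonnegative weight matrix $W=[w_{ij}]$. For $j\neq i$, agent $i$ receives messages from agent $j$ exactly when $w_{ij}>0$.

**Assumption 1.** The communication graph is strongly connected, and $W\mathbf 1=\mathbf 1$.

By the Perron–Frobenius theorem, there is a positive vector $\pi$ with $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$. Put $\Pi=\mathrm{Diag}(\pi)$, $\pi_{\min}=\min_i\pi_i$ and $\omega=\|I-W\|_{\mathrm F}$.

### B. Compressors

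**Assumption 2.** There are $C\ge0$, $r>0$ and $\delta\in(0,1]$ such that, given the history $\mathcal H_k$, the compressor of agent $i$ at time $k$ satisfies, for all $x$,
$$
\mathbb E\big[\|\mathcal C_{i,k}(x)-x\|^2\mid\mathcal H_k\big]\le C\|x\|^2,\qquad
\mathbb E\big[\|\mathcal C_{i,k}(x)/r-x\|^2\mid\mathcal H_k\big]\le(1-\delta)\|x\|^2. \tag{1}
$$

### C. Problem Formulation

Agent $i$ chooses $x_i\in\mathbb R$ and pays $J_i(x_i,x_{-i})$. An NE is a profile at which no agent can lower its cost by changing only its own action. The game mapping $F$ has components $F_i=\partial J_i/\partial x_i$.

**Assumption 3.** Each $J_i$ is strongly convex and continuously differentiable as a function of $x_i$.

**Assumption 4.** For an NE $x^\star$ and some $\mu_r>0$, we have $\langle F(x)-F(x^\star),x-x^\star\rangle\ge\mu_r\|x-x^\star\|^2$ for all $x$.

**Assumption 5.** Each $F_i$ is $L_i$-Lipschitz on $\mathbb R^n$. We set $L_m=\max_iL_i$.

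Assumption 4 is understood to include the existence of $x^\star$. First-order optimality gives $F(x^\star)=0$. Changing one coordinate of $x^\star$ in Assumption 4 shows that $\mu_r\le L_m$. We write $X^\star=\mathbf 1(x^\star)^\top$.

## III. EVENT-TRIGGERED AND COMPRESSED NE SEEKING (ETC-DNES)

### A. Algorithm Description

Agent $i$ holds an estimate $x_{(i),k}\in\mathbb R^n$ of the action profile and a reference point $h_{i,k}$. At time $k$ it computes $q_{i,k}=\mathcal C_{i,k}(x_{(i),k}-h_{i,k})$. If $k=0$ or $\|q_{i,k}-\tilde q_{i,k-1}\|\ge\tau_{i,k}$, it transmits and sets $\tilde q_{i,k}=q_{i,k}$. Otherwise it keeps $\tilde q_{i,k}=\tilde q_{i,k-1}$.

**Assumption 6.** The thresholds are nonnegative, and $\tau_k:=\max_i\tau_{i,k}\to0$.

Stack these vectors as the rows of $X_k,H_k,Q_k,\tilde Q_k$, and let $\tilde F(X)=\mathrm{Diag}(F_1(x_{(1)}),\dots,F_n(x_{(n)}))$. The remaining variables of [1, Algorithm 1] only store $H_k+\tilde Q_k$, $W(H_k+\tilde Q_k)$ and $WH_k$. Eliminating them leaves
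$$
H_{k+1}=H_k+\alpha\tilde Q_k,\qquad
X_{k+1}=X_k-\gamma(I-W)(H_k+\tilde Q_k)-\gamma\eta\tilde F(X_k), \tag{2}
$$
where $X_0$ and $H_0$ are arbitrary fixed matrices.

### B. Convergence Analysis

For a random matrix $M$ with rows $m_1,\dots,m_n$ and a random vector $v\in\mathbb R^n$, define
$$
\|M\|_\pi=\Big(\mathbb E\sum_i\pi_i\|m_i\|^2\Big)^{1/2},\qquad
\|v\|_*=\Big(\mathbb E\sum_i v_i^2/\pi_i\Big)^{1/2}. \tag{3}
$$
These are $L^2$ norms, so the triangle inequality holds without any independence. The map $M\mapsto M^\perp:=M-\mathbf 1\pi^\top M$ is an orthogonal projection for the first norm. Hence $\|M^\perp\|_\pi\le\|M\|_\pi$.

Let $P=I-(I-W)/\omega$, and define the network gap $\sigma$ by
$$
1-\sigma/\omega=\max\{\|Pv\|_\pi:\ v\in\mathbb R^n,\ \pi^\top v=0,\ \|v\|_\pi=1\}. \tag{4}
$$
If $W$ is symmetric, the eigenvalues of $I-W$ lie in $[0,\omega]$, and so $\sigma=\tilde\lambda_{\min}(I-W)$.

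**Lemma 1.** Under Assumption 1, $0<\sigma\le\omega$. For $0\le\gamma\le1/\omega$ and every $M$,
$$
\|(I-W)M\|_\pi\le2\omega\|M\|_\pi,\qquad
\|(I-\gamma(I-W))M^\perp\|_\pi\le(1-\gamma\sigma)\|M^\perp\|_\pi .
$$

*Proof.* Since $1-w_{ii}<\omega$, the matrix $P$ is row-stochastic with positive diagonal. Also $\pi^\top P=\pi^\top$. Jensen's inequality gives
$$\sum_i\pi_i\Big(\sum_jp_{ij}v_j\Big)^2\le\sum_j\pi_jv_j^2 .$$
Equality forces $v_j=v_i$ whenever $p_{ij}>0$, and then $v$ is constant by strong connectivity. So the maximum in (4) is less than $1$. The two estimates follow, column by column, from $I-W=\omega(I-P)$ and $I-\gamma(I-W)=(1-\gamma\omega)I+\gamma\omega P$. ∎

**Theorem 1.** Let Assumptions 1–6 hold. Let $\alpha\in(0,1/r]$ and $\theta=\alpha r\delta/2$, and suppose that
$$
0<\eta\le\bar\eta:=\frac{\sigma\pi_{\min}\mu_r}{32L_m^2},\qquad
0<\gamma\le\frac1\omega,\qquad
40\gamma\omega^2\sqrt C\le\sigma\theta. \tag{5}
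$$
Then $\mathbb E\|X_k-X^\star\|_{\mathrm F}^2\to0$ and $\mathbb E\|X_k-H_k\|_{\mathrm F}^2\to0$ under ETC-DNES.

*Proof.* Translate so that $x^\star=0$. Put $Z_k=X_k-H_k$, $\bar x_k=X_k^\top\pi$ and
$$
V_k=\max\big\{\varepsilon\|\bar x_k\|_*,\ \|X_k^\perp\|_\pi,\ K\|Z_k\|_\pi\big\},\qquad
\varepsilon=\frac{\pi_{\min}\mu_r}{4L_m}\le1,\quad K=\frac{\theta}{5\gamma\omega}. \tag{6}
$$
Then $\|X_k\|_\pi\le\|\bar x_k\|_*+\|X_k^\perp\|_\pi\le2V_k/\varepsilon$. Since $\pi$ is positive, it suffices to show that $V_k\to0$.

*Communication error.* Every row of $Q_k-\tilde Q_k$ has norm at most $\tau_k$, whether or not the agent transmits. Apply (1) to the rows of $Z_k$, and use $Z_k-\alpha Q_k=(1-\alpha r)Z_k+\alpha r(Z_k-Q_k/r)$ and $\sqrt{1-\delta}\le1-\delta/2$. This gives
$$
\|Z_k-\tilde Q_k\|_\pi\le\sqrt C\|Z_k\|_\pi+\tau_k,\qquad
\|Z_k-\alpha\tilde Q_k\|_\pi\le(1-\theta)\|Z_k\|_\pi+\alpha\tau_k. \tag{7}
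$$
Write the update (2) as
$$
X_{k+1}=X_k-\gamma(I-W)X_k^\perp+R_k,\qquad
R_k=\gamma(I-W)(Z_k-\tilde Q_k)-\gamma\eta\tilde F(X_k). \tag{8}
$$
Assumption 5 gives $\|\tilde F(X_k)\|_\pi\le L_m\|X_k\|_\pi$. Therefore
$$
\|R_k\|_\pi\le\gamma\Big(\frac{2\omega\sqrt C}{K}+\frac{2\eta L_m}{\varepsilon}\Big)V_k+2\gamma\omega\tau_k
\le\frac{\gamma\sigma}{2}V_k+2\tau_k, \tag{9}
$$
because (5) makes each fraction in the parentheses at most $\sigma/4$.

*Consensus error.* Projecting (8) and using Lemma 1 and (9), we get
$$
\|X_{k+1}^\perp\|_\pi\le(1-\gamma\sigma)V_k+\|R_k\|_\pi\le(1-\gamma\sigma/2)V_k+2\tau_k .
$$

*Compression error.* By (8), (9) and $\sigma\le\omega$, we have $\|X_{k+1}-X_k\|_\pi\le\frac52\gamma\omega V_k+2\tau_k$. Since $Z_{k+1}=(Z_k-\alpha\tilde Q_k)+(X_{k+1}-X_k)$, it follows from (7) that
$$
K\|Z_{k+1}\|_\pi\le(1-\theta/2)V_k+K(\alpha+2)\tau_k .
$$

*Error of the average.* Put $s=\gamma\eta$ and $\nu=sL_m\varepsilon$. By (5), $s\le\mu_r/L_m^2$. Since $\pi^\top(I-W)=0$,
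$$
\bar x_{k+1}=\bar x_k-s\Pi g_k,\qquad [g_k]_i=F_i(x_{(i),k}).
$$
For every $v\in\mathbb R^n$, Assumptions 4 and 5 give
$$
\|v-s\Pi F(v)\|_*^2\le\|v\|_*^2-(2s\mu_r-s^2L_m^2)\|v\|^2\le(1-s\mu_r\pi_{\min})\|v\|_*^2=(1-4\nu)\|v\|_*^2 .
$$
Assumption 5 also gives $\|\Pi(g_k-F(\bar x_k))\|_*\le L_m\|X_k^\perp\|_\pi$. Hence
$$
\varepsilon\|\bar x_{k+1}\|_*\le(1-2\nu)\,\varepsilon\|\bar x_k\|_*+\nu\|X_k^\perp\|_\pi\le(1-\nu)V_k .
$$

Taking the maximum of the three bounds, we obtain, for a constant $c$,
$$
V_{k+1}\le\rho V_k+c\,\tau_k,\qquad\rho=1-\min\{\gamma\sigma/2,\ \theta/2,\ \nu\}<1. \tag{10}
$$
Thus $V_k$ is bounded and $\limsup V_k\le\rho\limsup V_k$. So $V_k\to0$. ∎

**Corollary 1.** In Theorem 1, suppose that $\tau_k=O(p^k)$ with $0<p<1$. Then both mean-square errors are $O(m^{2k})$ for every $m\in(\max\{\rho,p\},1)$.

*Proof.* By (10), $V_k\le\rho^kV_0+c\sum_{j<k}\rho^{k-1-j}\tau_j=O(m^k)$. ∎

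### C. Comparison with the Original Stepsizes

We now relate (5) to the conditions in [1]. That paper sets $L_F=\eta L_m+\omega$ and
$$
\mu_F=\min\Big\{\frac{\eta\mu_r}{2n},\ \frac{\beta^2\tilde\lambda_{\min}(I-W)}{1+\beta^2}-\eta^2L_m\Big\},\qquad
\beta^2+2\beta=\frac{\mu_r}{2n\eta L_m},\quad\beta>0. \tag{11}
$$
Its quantity $1-c_x$ is our $\theta$, and its other constants simplify to
$$
c_2=\frac{2C\omega^2(2L_F^2-\mu_F^2)}{\mu_F^2},\quad c_3=\frac{2(1-\theta)}{\theta},\quad c_4=2c_3C\omega^2,\quad
m_1=\frac{4c_2c_3+c_4}{\omega^4}+\frac1{4\omega^2}.
$$
Theorem 1 of [1] asserts the conclusion of our Theorem 1 when
$$
\alpha\in(0,1/r],\qquad\gamma=\frac{\mu_F}{L_F^2},\qquad0<\eta\le\frac{2n}{\mu_r}\sqrt{\frac{\theta}{m_1}}, \tag{12}
$$
and
$$
\eta\le\min\Big\{\sqrt{\frac{\tilde\lambda_{\min}(I-W)}{2L_m}},\ \frac{\mu_r}{6nL_m}\Big\}. \tag{13}
$$
Section V shows that these conditions do not suffice. The next result replaces (13) by $\eta\le\bar\eta$. It allows any positive value of (11), however $\tilde\lambda_{\min}$ is interpreted for nonsymmetric $W$.

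**Corollary 2.** Let Assumptions 1–6 hold, and let (12) hold with any $\mu_F\in(0,\eta\mu_r/(2n)]$. If $\eta\le\bar\eta$, then both mean-square errors tend to $0$.

*Proof.* We have $\mu_F\le L_F/4$ and $\omega\le L_F$, so $c_2\mu_F^2\ge2C\omega^4$. Also $c_3\ge1/\theta$, since $\theta\le1/2$. Thus (12) alone implies
$$
\theta\ge m_1\mu_F^2\ge8C/\theta. \tag{14}
$$
So $\sqrt C\le\theta$. Moreover $\gamma\omega^2\le\mu_F\le\bar\eta\mu_r/4\le\sigma/128$. These two bounds give (5). ∎

**Remark 1.** By (14), the conditions (12) force $C\le1/32$. Theorem 1 has no such limit. For every $C$, it covers $\gamma=\mu_F/L_F^2$ with $0<\mu_F\le\eta\mu_r/(2n)$ once $\eta\le\bar\eta$ and $20\eta\mu_r\sqrt C\le n\sigma\theta$.

The proof in [1] rests on its Lemma 2. That lemma states that $F_a(X)=(I-W)X+\eta\tilde F(X)$ satisfies
$$
\langle F_a(X),X-X^\star\rangle_{\mathrm F}\ge\mu_F\|X-X^\star\|_{\mathrm F}^2\quad\text{for all }X. \tag{15}
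$$

**Remark 2.** Inequality (15) can fail for two reasons.

First, it is taken from [3, Lemma 3], which assumes that $W$ is symmetric. Suppose that $W$ is not doubly stochastic. Then $v=\mathbf 1-t(I-W)^\top\mathbf 1$ has $v^\top(I-W)v<0$ for small $t>0$, so (15) fails for all small $\eta$.

Second, (11) uses $\eta L_m$ where the Lipschitz constant $L_m$ of $\tilde F$ belongs. The extra factor already appears in the statement of [3, Lemma 3]; compare [3, Eq. (10)]. Without it, $\beta^2+2\beta=\mu_r/(2nL_m)$, and $\mu_F>0$ requires $\eta L_m<\beta^2\tilde\lambda_{\min}(I-W)$. For symmetric $W$ this gives
$$\eta<\frac{\sigma\mu_r^2}{16n^2L_m^3}\le\bar\eta .$$
So our bound on $\eta$ holds automatically once the lemma is quoted with its hypothesis and the correct constant.

The following result, proved in the Appendix, covers every instance in which (15) does hold.

**Proposition 1.** Corollary 2 remains true if the hypothesis $\eta\le\bar\eta$ is replaced by (15).

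## IV. STOCHASTIC EVENT-TRIGGERED AND COMPRESSED NE SEEKING (SETC-DNES)

### A. Algorithm Description

SETC-DNES [1] uses the update (2) with a different trigger. Fix $\kappa>1$ and $a\in(0,1)$. Every agent transmits at time $0$. At time $k\ge1$, agent $i$ draws $\zeta_{i,k}\in(a,1)$ and transmits when
$$
\|q_{i,k}-\tilde q_{i,k-1}\|>\|x_{(i),k}-h_{i,k}\|\,\ln(\kappa/\zeta_{i,k}). \tag{16}
$$
This is the rule of [1, Algorithm 3] after taking logarithms. Put $l=\ln(\kappa/a)$.

### B. Convergence Analysis

**Theorem 2.** Let Assumptions 1–5 hold, let $\alpha\in(0,1/r]$, and suppose that $l<l_0:=r(1-\sqrt{1-\delta})$. Let (5) hold with $\theta=\alpha(l_0-l)$ and with $\sqrt C+l$ in place of $\sqrt C$. Then both mean-square errors of SETC-DNES tend to $0$ at a linear rate.

*Proof.* By (16), $\|Q_k-\tilde Q_k\|_\pi\le l\|Z_k\|_\pi$. The decomposition preceding (7) gives $\|Z_k-\alpha Q_k\|_\pi\le(1-\alpha l_0)\|Z_k\|_\pi$. Hence (7) holds with the new constants and $\tau_k=0$. The proof of Theorem 1 uses the compressor and the trigger only through (7). Therefore $V_{k+1}\le\rho V_k$. ∎

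## V. EXAMPLES

Two exactly solvable examples show why the original statements need correction.

**Network.** Take $n=2$ and $W=\frac12\mathbf 1\mathbf 1^\top$. Then $\omega=\sigma=\tilde\lambda_{\min}(I-W)=1$.

**Task.** For $\mu,b>0$, let
$$J_1=\tfrac\mu2x_1^2+bx_1x_2,\qquad J_2=\tfrac\mu2x_2^2-bx_1x_2 .$$
Assumptions 3–5 hold with $x^\star=0$, $\mu_r=\mu$ and $L_m=\sqrt{\mu^2+b^2}$.

**Compressor.** We use the identity, with $C=0$ and $r=\delta=1$.

**Results.** The first example concerns the gradient stepsize.

**Proposition 2.** In this setting, let all thresholds be zero, and suppose that $\eta\mu=2t^2$ and $\eta b=2t(1+2t^2)$ for some $t>0$. Then there is an initial state from which ETC-DNES diverges for every $\gamma>0$. The choice $\mu=50$, $b=150$, $\eta=0.01$, $\alpha=1/2$, $\gamma=\mu_F/L_F^2$ is of this form and satisfies (11)–(13).

*Proof.* Here $H_k+\tilde Q_k=X_k$. Define the complex numbers $\phi_k=[X_k]_{11}+\mathrm i[X_k]_{22}$ and $\psi_k=[X_k]_{21}+\mathrm i[X_k]_{12}$. Then (2) becomes
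$$
\phi_{k+1}=\phi_k-\tfrac\gamma2(\phi_k-\psi_k)-\gamma\eta(\mu\phi_k-\mathrm ib\psi_k),\qquad
\psi_{k+1}=\psi_k+\tfrac\gamma2(\phi_k-\psi_k).
$$
Substitution shows that $\psi_k=(1+\mathrm i\gamma t)^k$, $\phi_k=(1+2\mathrm it)\psi_k$ is a solution. Along it,
$$\|X_k\|_{\mathrm F}^2=(2+4t^2)(1+\gamma^2t^2)^k\to\infty .$$

The numerical choice corresponds to $t=1/2$. It has $L_m=50\sqrt{10}$, $\beta>1$, $\mu_F=1/8$ and $\theta=m_1=1/4$. The bound on $\eta$ in (12) is $0.08$, and the two bounds in (13) exceed $0.056$ and $0.026$. All three admit $\eta=0.01$. ∎

**Remark 3.** For $t\le1/2$ these examples have $\eta L_m^2/\mu_r=2t^2+2(1+2t^2)^2\le5$, while $L_m/\mu_r\to\infty$ as $t\to0$. So the order $\mu_r/L_m^2$ in $\bar\eta$ cannot be improved.

The second example concerns the stochastic trigger.

**Proposition 3.** For the network, game and compressor above, let $\kappa\ge e$ and $H_0=X_0=\mathbf 1v^\top$ with $v\ne0$. Then SETC-DNES does not converge to the NE, whatever the stepsizes.

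*Proof.* We have $\tilde Q_0=0$. As long as $\tilde q_{i,k-1}=0$, the left side of (16) equals $\|x_{(i),k}-h_{i,k}\|$. Since $\ln(\kappa/\zeta_{i,k})>1$, no agent transmits again. Thus $(I-W)(H_k+\tilde Q_k)=0$ for all $k$, and the off-diagonal entries of $X_k$ keep their initial values $v_1$ and $v_2$. ∎

**Remark 4.** For the identity compressor, Theorem 2 requires $l<1$. Every $l>1$ occurs in Proposition 3, with $\kappa=e$ and $a=e^{1-l}$. No such restriction appears in [1, Theorem 2] because the term $\alpha(Q_k-\tilde Q_k)$ is omitted from [1, Eq. (17)].

## VI. CONCLUSION AND FUTURE WORK

Under Assumptions 1–6 and the stepsize conditions (5), the convergence of ETC-DNES follows from one recursion for the maximum of three root-mean-square errors. This yields the main theorem of [1] with a corrected bound on the gradient stepsize, and an example shows that a correction is unavoidable. We have not optimized the constants or their dependence on the network. It would also be useful to know whether the distribution of $\zeta_{i,k}$ can be used to weaken the restriction on $l$.

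## APPENDIX

*Proof of Proposition 1.* Take $x^\star=0$, and write $|M|=(\mathbb E\|M\|_{\mathrm F}^2)^{1/2}$. The estimates (7) hold in this norm with $\sqrt n\,\tau_k$ in place of $\tau_k$. Put $t=\mu_F/L_F=\gamma L_F\le1/4$ and
$$U_k=\max\Big\{|X_k|,\ \frac{4\theta}{5t}|Z_k|\Big\}.$$
The update is $X_{k+1}=X_k-\gamma F_a(X_k)+S_k$, where $S_k=\gamma(I-W)(Z_k-\tilde Q_k)$. By (7), (14) and $\gamma\omega\le t$,
$$|S_k|\le t\sqrt C\,|Z_k|+O(\tau_k)\le0.45\,t^2U_k+O(\tau_k).$$
Assumption 5 gives $|\gamma F_a(X_k)|\le t|X_k|$, and so $|X_{k+1}-X_k|\le\frac98tU_k+O(\tau_k)$. Expanding the square and using (15) gives $|X_k-\gamma F_a(X_k)|\le\sqrt{1-t^2}\,|X_k|$. Therefore
$$
|X_{k+1}|\le(1-t^2/20)U_k+O(\tau_k),\qquad
\frac{4\theta}{5t}|Z_{k+1}|\le(1-\theta/10)U_k+O(\tau_k).
$$
As in (10), $U_k\to0$. ∎

**Remark 5.** Theorem 1 of [1] also records that its transition matrix has spectral radius below one. We do not use this fact, but it follows from (12) when $0<\mu_F\le\eta\mu_r/(2n)$. With $t$ as above, the matrix is
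$$A=\begin{bmatrix}1-t^2/2&c_2\gamma^2\\c_3t^2&1-\theta+c_4\gamma^2\end{bmatrix}.$$
Since $(2c_2c_3+c_4)\gamma^2<m_1\mu_F^2\le\theta$, the matrix $I-A$ has positive trace and determinant. So the Perron root of the nonnegative matrix $A$ is less than one.
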